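# Cascading Bandits with Noisy Observations and Correlated Arms: A Sharp Threshold for Efficient Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a noisy cascade, a query passes down an ordered list of models until an imperfect judge accepts an answer. Existing regret bounds require the models to be right or wrong independently, although they all see the same query. We remove this assumption and determine the price of doing so. Let $L$ models be arbitrarily correlated, let the judges have unknown error rates that may vary boundedly with the query, and let $\delta$ be the loss of the best cascade. For every $\varepsilon>0$, we give a polynomial-time learner that uses only cascade feedback and loses $(1+\varepsilon)\delta\ln(1/\delta)+O(\delta)$ per round, plus $\tilde O(\mathrm{poly}(L)\sqrt T)$ over $T$ rounds. The leading constant 1 is optimal unless NP = RP. The order $\delta\ln(1/\delta)$ is necessary even with unlimited computation, for any learner that converges in polynomially many rounds. Without our conditions on the judges, any constant loss below $1/2$ is NP-hard to achieve, however small $\delta$ is.

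## 1. Introduction

Cascading bandits (Kveton et al., 2015) describe a learner that orders its arms and observes them one at a time until the first positive signal. Kaluguri and Karamchandani (2026), following Prakash et al. (2025), made this signal noisy in order to model cascades of language models (Chen et al., 2023). Each arm is a model paired with a judge, and a false positive ends the cascade with a wrong answer. They determined when per-arm scores give the optimal list and proved logarithmic regret bounds.

These results assume that the arms are independent. The motivating application gives little reason to expect this, since every model receives the same query and the errors of language models are strongly correlated (Kim et al., 2025). Correlation also changes what a good cascade looks like. A model that is rarely right may belong at the front, because it intercepts the queries on which a stronger model would fool its judge.

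Correlation is well understood when a positive signal is always right. Greedy methods obtain a $1-1/e$ fraction of the best coverage and a 4-approximation of the search cost, both offline and online (Feige et al., 2004; Radlinski et al., 2008; Streeter and Golovin, 2008). The factor 4 extends to the correlated Pandora's box problem, where values are observed exactly (Chawla et al., 2020; Bansal et al., 2025). Tang and Yuan (2021) allow each item to end the cascade at random and obtain a constant fraction of the optimal reward. Such a guarantee leaves a constant loss even when the best cascade is nearly perfect. Belloni et al. (2026) take another route, using observed query features and a parametric model. With no restriction on the judges, the problem contains proper agnostic learning of decision lists, which is intractable (Feldman et al., 2012). To our knowledge, no earlier efficient algorithm handles correlation and false positives together with a loss that vanishes with $\delta$, uniformly in $L$.

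### 1.1 Our Contributions

**A correlated model.** We allow any joint law for the correctness of the arms, arm-specific costs, and judges whose error rates depend on the query. Per-arm scores fail in this model, as does every rule based only on per-arm parameters.

**Algorithm design.** Our algorithm builds the cascade in stages. Each stage guesses a few *anchors*, which absorb much of the remaining traffic. It then places other arms in front of them, by local search on a logarithmic potential. It needs neither the joint law nor the error rates.

**Theoretical guarantees.** The best loss attainable by an efficient learner is $(1+o(1))\delta\ln(1/\delta)$ unless NP = RP (Theorems 1–3 and Corollary 1). The logarithmic factor is also a statistical barrier (Theorem 4). Neither of our two conditions on the judges can be dropped (Theorem 5).

The proofs use several known ideas. The logarithmic potential reflects the analysis of greedy submodular cover (Wolsey, 1982). Enumerating a few large items is standard (e.g., Sviridenko, 2004). The random stage lengths adapt the shifting idea that Sitters (2014) used for minimum-latency problems.

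## 2. Problem Formulation

In each round a hidden query $q$ is drawn independently from an unknown distribution. It determines $X_i\in\{0,1\}$, the indicator that arm $i\in[L]$ is right. **The joint law of $(X_1,\dots,X_L)$ is arbitrary.** Given $q$, the verdicts $Y_i\in\{0,1\}$ are independent. A wrong arm is accepted ($Y_i=1$) with probability $\epsilon_{0,i}(q)$, and a right arm is rejected with probability $\epsilon_{1,i}(q)$.

**Assumption 1.** There are unknown numbers $\beta_i\ge0$ and a known constant $\kappa\ge1$ such that, for all $i$ and $q$,
$$\epsilon_{1,i}(q)\le\tfrac12,\qquad \beta_i\le\epsilon_{0,i}(q)\le\kappa\beta_i .$$

The channels of Kaluguri and Karamchandani have $\kappa=1$, and all their experiments have false-negative rates below $1/2$.

The learner plays a list $\pi$ of distinct arms. It observes the verdicts up to the first acceptance, and then the value $X_i$ of the accepted arm. Examining arm $i$ has a known cost $\tau_i\in[0,1]$. If the accepted arm is right, the loss is the total cost of the examined arms, capped at 1. If it is wrong, or no arm is accepted, the loss is 1.

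Let $\ell(\pi)$ be the expected loss. For a shortlist size $K\le L$, define
$$\delta=\min_{|\pi|\le K}\ell(\pi),\qquad \mathcal L(T)=\sum_{t=1}^T\mathbb E\,\ell(\pi_t).$$
When $\tau_i=\tau\le1/K$ and $|\pi|=K$, the quantity $1-\ell(\pi)$ is the reward of Kaluguri and Karamchandani, and $\mathcal L(T)-\delta T$ is their regret.

Appending arms never increases the loss. So for $K=L$ our lists can be padded to permutations, and the learner and the benchmark have the same actions. For $K<L$ we let the learner use lists that are longer by a polylogarithmic factor. Some relaxation is necessary. With no noise and no costs the problem is maximum coverage, so reaching loss $1/e-\varepsilon$ with $K$ arms is NP-hard even when $\delta=0$ (Feige, 1998).

For $S\subseteq[L]$, let $A_S$ be the event that every arm in $S$ is rejected. Define the *survival probability* and the *charge* of an arm $i\notin S$ by
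$$G(S)=\mathbb P(A_S),\qquad c_i(S)=\mathbb P(A_S,\,X_i=0,\,Y_i=1)+\tau_iG(S).$$
Set $c_i(S)=0$ for $i\in S$. Identifying a list with its set of arms,
$$\ell(\pi)\le\sum_r c_{\pi(r)}\big(\{\pi(1),\dots,\pi(r-1)\}\big)+G(\pi).\tag{1}$$
We also use a null arm $\bot$, which is always rejected and costs nothing. Null arms and later occurrences of an arm are deleted before a list is played. This leaves the right side of (1) unchanged.

## 3. Oracle Shortlist Policy

Two examples show why a new policy is needed. Both have $K=L$, $\kappa=1$, no costs and no false negatives.

**Example 1 (scores).** A query is rare with probability $\sqrt d\le1/4$. Arm 0 is right exactly on common queries and has false-positive rate $1/2$. Arm 1 is right exactly on rare queries and has false-positive rate $d$. The list $(1,0)$ loses at most $d$. Both $\mathbb P(Y_i=1)$ and $\mathbb P(X_i=1\mid Y_i=1)$ rank arm 0 first, which loses $\sqrt d/2$. Recomputing the scores after each rejection does not help.

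**Example 2 (per-arm parameters).** There are $k$ equally likely query types, and each arm is right on exactly one type. Types $2,\dots,k$ have one arm each, and all other arms serve type 1. Every false-positive rate is $d/k$, so $\delta\le d$. All arms have identical parameters. If the arms are labelled at random, any rule that sees only these parameters loses at least $1-1/k-k/(dL)$.

### 3.1 Anchored blocks

Fix an integer $N\ge1$ and a guess $d\in(0,1/4]$ for $\delta$. Set
$$\lambda=\ln\frac1d,\qquad \eta_u=\Big(\frac34\Big)^u,\qquad M=\frac{22\kappa}{\eta_{2N}},\qquad \theta=\frac{(N+1)d}{\eta_{2N}},\qquad b_0=\frac d\lambda,\qquad \zeta=\frac1{8NK}.$$

Let $U$ be the set of arms already placed, and let $m=G(U)$. A *block* consists of anchors $J=(j_1,\dots,j_u)\in([L]\cup\{\bot\})^u$ and a set $Z\subseteq[L]\times[u]$ of insertions. For $l=1,\dots,u$ in turn, it lists the arms $i$ with $(i,l)\in Z$ in order of insertion, followed by $j_l$. The arms ahead of $j_l$ are therefore
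$$P_l(Z)=U\cup\{j_1,\dots,j_{l-1}\}\cup\{i:(i,l')\in Z\text{ for some }l'\le l\}.$$
Define the traffic reaching the anchors, their total charge, and a potential:
$$H(Z)=\sum_{l=1}^uG(P_l(Z)),\qquad F(Z)=\sum_{l=1}^uc_{j_l}(P_l(Z)),$$
$$\Phi(Z)=\frac{M\,H(Z)}m+\ln\max\{F(Z)-2d,\;d\}.$$

**Algorithm 1: Guard$(U,J,b)$**

1. Start with $Z=\emptyset$.
2. While some $(i,l)\in[L]\times[u]$ satisfies
$$\Delta(i,l):=\Phi(Z)-\Phi(Z\cup\{(i,l)\})-\frac{c_i(P_l(Z))}b\ \ge\ 2\zeta,$$
add one such pair to $Z$.
3. Return the block. Declare *success* if $F(Z)\le6d$ and $G(P_u(Z)\cup\{j_u\})/m\le1.1\,\eta_u$.

**Algorithm 2: Anchor$(d)$**

Start with the empty list $\pi$. While $G(\pi)>2\theta$, perform the following *stage*.

1. Let $U$ be the set of arms in $\pi$. Draw $u$ uniformly from $\{N,\dots,2N-1\}$.
2. For $b=b_0,2b_0,\dots,\lceil4\lambda\rceil b_0$ in this order, run Guard$(U,J,b)$ for every $u$-tuple $J$.
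3. At the first success, append the block to $\pi$ and end the stage.

### 3.2 Guarantee

Put $\chi=1+\ln\kappa$, $\Gamma=\lambda+2N(M+1)$ and $\xi=\zeta/(15\Gamma)$. An estimate $\hat x$ of a value $x=G(S)$ or $x=c_i(S)$ is *accurate* if $|\hat x-x|\le\xi(x+b_0)$. Throughout, $O(\cdot)$ hides constants that depend only on $N$ and $\kappa$, and $\tilde O(\cdot)$ also hides powers of $\ln T$.

**Theorem 1 (Oracle Guarantee).** *Let $d\ge\delta$. Run Anchor$(d)$ with accurate estimates that do not depend on future draws of $u$. Its output satisfies*
$$\mathbb E\,\ell(\pi)\le\delta\ln\frac1d+\frac{163\chi}N\,d\ln\frac1d+O(d).$$
*It uses $O(KL^{2N}\lambda^3)$ estimates. The output, and every set it evaluates, has $O(K\lambda^2)$ arms.*

*Proof sketch.* The full proof is in Appendices A and B. Run the optimal list on the rounds that survive $U$, until an $\eta_u$ fraction remains. At most $u$ arms absorb a quarter of the traffic they receive, and these serve as anchors. Every other arm is wrong on at least half of its traffic, so its charge controls its false-positive rate on every query.

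The first term of $\Phi$ forces our surviving rounds to lie almost inside those of the optimal list. Its remaining arms are then about as cheap for us as they are for it, and the second term of $\Phi$ drives the anchors' charge down to $O(d)$. Only the second term has range of order $\ln(1/d)$, which gives the leading constant. Finally, the random $u$ ensures that each optimal arm is paid for only $1+O(1/N)$ times in expectation. ∎

## 4. Online Scheme & Regret Bound

Both $G(S)$ and $c_i(S)$ can be measured by playing the arms of $S$ followed by $i$. They are the means of the observed variables $\mathbf 1\{A_S\}$ and $\mathbf 1\{A_S\}(\mathbf 1\{Y_i=1,X_i=0\}+\tau_i)$.

**Algorithm 3: Anchor-ETC**

1. Set $d_{\min}=K^{3/2}L^N/\sqrt T$.
2. For each power of two $d\in[d_{\min},1/4]$, run Anchor$(d)$ to obtain a list $\pi_d$. Compute each estimate from $\lceil12\ln T/(\xi^2b_0)\rceil$ fresh rounds. If a stage has no success, or the run exceeds the size bounds of Theorem 1, let $\pi_d$ be empty.
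3. Play each $\pi_d$ for $\lceil192N^2\ln T/d_{\min}\rceil$ rounds.
4. Play the list with the smallest average loss for all remaining rounds. If there are no candidates, play the empty list.

**Theorem 2 (Regret Upper Bound).** *Under Assumption 1, for every $N\ge1$, Anchor-ETC satisfies*
$$\mathcal L(T)\le\Big[\Big(1+\frac{700\chi}N\Big)\delta\ln\frac1\delta+O(\delta)\Big]T+\tilde O\big(K^{3/2}L^N\sqrt T\big).$$
*It runs in time polynomial in $L$ and $T$, and its lists have at most $\min\{L,O(K\ln^2T)\}$ arms.*

The proof is in Appendix C. Taking $N=1$ gives loss $O(\delta\ln(e/\delta))$ per round, with additive term $\tilde O(K^{3/2}L\sqrt T)$. Taking $N\ge700\chi/\varepsilon$ gives leading constant $1+\varepsilon$, for any fixed $\kappa$.

## 5. Lower Bounds

Call an instance *plain* if it has $K=L$, $\kappa=1$, no costs and no false negatives. Plain instances with independent arms are solved by sorting (Prakash et al., 2025). Without false positives, all orderings of a plain instance are optimal. Theorems 3 and 4 therefore come from the combination of correlation and false positives.

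A learner *attains level $v$* on a class of instances if there are constants $a,\alpha>0$ such that $\mathcal L(T)\le vT+aL^aT^{1-\alpha}$ for all $T$ and all instances in the class.

**Theorem 3 (Computational Lower Bound).** *For every $\varepsilon\in(0,1)$ and every sufficiently small fixed rational $d>0$, the following holds for plain instances with $\delta\le d$. Finding a list with loss at most $(1-\varepsilon)d\ln(1/d)$ is NP-hard, even when the instance is given explicitly. Unless NP = RP, no polynomial-time learner attains this level.*

**Corollary 1 (Sharp Threshold).** *Fix $\kappa$. Let $\phi(d)$ be the infimum of the levels attained by polynomial-time learners on instances that satisfy Assumption 1 with $K=L$ and $\delta\le d$. If NP ≠ RP, then*
$$\phi(d)=(1+o(1))\,d\ln(1/d)\qquad\text{as }d\to0.$$

*Proof.* Theorem 2 gives $\limsup_{d\to0}\phi(d)/(d\ln(1/d))\le1+700\chi/N$ for every $N$. Theorem 3 and the monotonicity of $\phi$ give the matching lower limit. ∎

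**Theorem 4 (Statistical Lower Bound).** *Let $1\le k<L$, $d\in(0,1/4]$ and $T\le\frac12\binom{L-1}k$. For every learner, there is a plain instance with $\delta\le d$ on which*
$$\mathcal L(T)\ge\frac{d\log_2(1/d)}{16k}\,T-1.$$

Take $k>a/\alpha$ and let $L\to\infty$. A learner with exponents $a,\alpha$ then cannot attain a level below $d\log_2(1/d)/(16k)$, whatever its running time. Taking $k=\lfloor\log_2(1/d)/32\rfloor$ shows that, for small $d$, ordinary regret stays linear for $L^{\Omega(\log(1/d))}$ rounds.

**Theorem 5 (Necessity of the Conditions).** *Drop either condition in Assumption 1. Then, for every $\varepsilon>0$, it is NP-hard to find a list with loss at most $1/2-\varepsilon$, even when $K=L$, there are no costs and $\delta\le\varepsilon$.*

The proofs are in Appendix D. Theorem 5 is a direct translation of a theorem of Feldman et al. (2012).

## 6. Conclusion

Noisy cascades can be learned efficiently without independent arms. The optimal loss $\delta$ then becomes $\delta\ln(1/\delta)$, with leading constant exactly 1, and bounded variation in the judges' error rates affects only lower-order terms. The results concern small $\delta$. We have not optimized the other constants, and we report no experiments. It remains open whether the logarithm is needed when all arms share one channel, whether shorter lists suffice when $K<L$, and whether the guarantee extends to adversarial query sequences.

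## References

- N. Bansal, Z. Huang and Z. Zhu. Optimal 4-approximation for the correlated Pandora's problem. arXiv:2509.17029, 2025.
- A. Belloni, Y. Chen and Y. Wei. Online Pandora's box for contextual LLM cascading. arXiv:2606.07392, 2026.
- S. Chawla, E. Gergatsouli, Y. Teng, C. Tzamos and R. Zhang. Pandora's box with correlations: learning and approximation. FOCS, 2020.
- L. Chen, M. Zaharia and J. Zou. FrugalGPT: how to use large language models while reducing cost and improving performance. arXiv:2305.05176, 2023.
- I. Dinur and D. Steurer. Analytical approach to parallel repetition. STOC, 2014. arXiv:1305.1979.
- U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
- U. Feige, L. Lovász and P. Tetali. Approximating min sum set cover. *Algorithmica*, 2004.
- V. Feldman, V. Guruswami, P. Raghavendra and Y. Wu. Agnostic learning of monomials by halfspaces is hard. *SIAM J. Comput.*, 2012. arXiv:1012.0729.
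- Y. Kaluguri and N. Karamchandani. Cascading bandits with noisy observations: algorithms and regret bounds. arXiv:2610.29381, 2026.
- E. Kim, A. Garg, K. Peng and N. Garg. Correlated errors in large language models. ICML, 2025.
- B. Kveton, C. Szepesvári, Z. Wen and A. Ashkan. Cascading bandits: learning to rank in the cascade model. ICML, 2015.
- R. Sri Prakash, N. Karamchandani and S. Moharir. Cascading bandits with feedback. arXiv:2511.10938, 2025.
- F. Radlinski, R. Kleinberg and T. Joachims. Learning diverse rankings with multi-armed bandits. ICML, 2008.
- R. Sitters. Polynomial time approximation schemes for the traveling repairman and other minimum latency problems. SODA, 2014.
- M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. NeurIPS, 2008.
- M. Sviridenko. A note on maximizing a submodular set function subject to a knapsack constraint. *Oper. Res. Lett.*, 2004.
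- S. Tang and J. Yuan. Cascade submodular maximization: question selection and sequencing in online personality quiz. *Prod. Oper. Manag.*, 2021.
- L. Wolsey. An analysis of the greedy algorithm for the submodular set covering problem. *Combinatorica*, 1982.

# Appendix

## A. Auxiliary Lemmas

Write $w_i=\kappa\beta_i+\tau_i$ and $S+i=S\cup\{i\}$.

**Lemma 1 (Charges).**

*(a) Each $h\in\{G,c_1,\dots,c_L\}$ is nonincreasing, and for all sets $S,B$,*
$$h(S)-h(S\cup B)\le\sum_{i\in B}\big[h(S)-h(S+i)\big].$$

*(b) We have $c_i(S)\le w_iG(S)$. If $i\notin S$, then $c_i(S')\le c_i(S)+w_i\,\mathbb P(A_{S'}\setminus A_S)$ for every $S'$.*

*(c) If $i\notin S$ and $G(S+i)>\frac34G(S)$, then $c_i(S)\ge w_iG(S)/(2\kappa)$.*

*Proof.* For $i\notin S$, conditional independence gives
$$c_i(S)=\mathbb E\big[W_i\mathbf 1\{A_S\}\big],\qquad W_i=(1-X_i)\epsilon_{0,i}(q)+\tau_i\in[0,w_i].$$
This proves (b) and monotonicity.

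For $h=G$, the inequality in (a) is the union bound. For $h=c_j$ with $j\notin S\cup B$, it is the union bound weighted by $W_j$. If $j\in S$, both sides vanish. If $j\in B\setminus S$, the term $i=j$ alone equals the left side.

For (c), note that
$$\tfrac14G(S)>\mathbb P(A_S,Y_i=1)\ge\tfrac12\mathbb P(A_S,X_i=1).$$
Hence $\mathbb P(A_S,X_i=0)\ge G(S)/2$, and $c_i(S)\ge(\beta_i/2+\tau_i)G(S)\ge w_iG(S)/(2\kappa)$. ∎

Relabel the arms so that $(1,\dots,K)$ is optimal. For $d\ge\delta$, put
$$c_i^\star=c_i([i-1]),\qquad I=\{i\le K:G([i-1])\ge(N+1)d\}.$$

**Lemma 2 (Benchmark).** *We have $G([K])\le\delta$ and $\sum_{i\in I}c_i^\star\le(1+1/N)\delta\le2d$.*

*Proof.* Let $B$ be the event that the optimal list does not halt at a right arm. Then $G([K])\le\mathbb P(B)\le\delta$.

The set $I$ is an initial segment. We have $\sum_{i\in I}\tau_i\le1$, since otherwise every round reaching the last arm of $I$ would lose 1, giving $\delta\ge2d$. The loss is therefore at least
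$$\mathbf 1\{B\}+\mathbf 1\{B^c\}\sum_{i\in I}\tau_i\mathbf 1\{A_{[i-1]}\}.$$
False acceptances at different positions are disjoint subsets of $B$. Taking expectations,
$$\delta\ge\sum_{i\in I}\Big[\mathbb P(A_{[i-1]},X_i=0,Y_i=1)+\tau_i\big(G([i-1])-\delta\big)\Big]\ge\frac N{N+1}\sum_{i\in I}c_i^\star.\qquad∎$$

**Lemma 3 (Effect of Estimation).** *With accurate estimates, the true values satisfy the following.*

*(a) Every stage has $m\ge\theta$, and $G(\pi)\le3\theta$ at termination.*

*(b) Every insertion has $\Delta\ge\zeta$. When Guard stops, every pair has $\Delta\le3\zeta$.*

*(c) Let $m'=G(P_u(Z)\cup\{j_u\})$. Guard succeeds if $F(Z)\le5d$ and $m'\le1.05\,\eta_um$. Success implies $F(Z)\le7d$ and $m'\le1.15\,\eta_um$.*

*Proof.* We use $\xi\le1/(120\Gamma)$, $\Gamma\ge Mu$, $M\ge22/\eta_u$ and $b_0\le d\le\theta$. Part (a) follows directly from the definition of accuracy.

For $S\supseteq U$, the estimates of $G(S)$ and $m$ each err by at most $2\xi m$. So the estimate of $G(S)/m$ errs by at most $4\xi/(1-2\xi)\le5\xi\le\eta_u/20$. The estimate of $F$ errs by at most $\xi(F+ud)$. These two bounds give (c).

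Since $\max\{F-2d,d\}\ge\max\{F/3,d\}$, the logarithm in $\Phi$ errs by at most $2\xi(3+u)$. Thus $\Phi$ errs by at most $5\xi Mu+2\xi(3+u)\le6\xi\Gamma$. Also, $\ln d\le\Phi\le Mu+\ln(2u)$, so
$$\max\Phi-\min\Phi\le\Gamma.\tag{2}$$
Write $c$ for the charge in $\Delta$. The estimate of $\Delta$ errs by at most $12\xi\Gamma+\xi(c/b+1)$. If $c/b\le2\Gamma$, this is at most $15\xi\Gamma=\zeta$. If $c/b>2\Gamma$, then by (2) both $\Delta$ and its estimate are negative. This proves (b). ∎

## B. Proof of Theorem 1

The *charge of a block* is its contribution to the sum in (1).

**Lemma 4 (Any Run).** *Guard makes at most $\Gamma/\zeta$ insertions. A successful block has charge at most $b\Gamma+7d$.*

*Proof.* By Lemma 3(b), inserting a pair of charge $c$ lowers $\Phi$ by at least $\zeta+c/b$. By (2), there are at most $\Gamma/\zeta$ insertions, and their charges at the time of insertion sum to at most $b\Gamma$. Later insertions only enlarge the set preceding an arm, which cannot raise its charge. The anchors contribute $F(Z)\le7d$. ∎

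### B.1 One stage

Fix a stage, with its $U$, $m$ and $u$. Let $S_i=U\cup[i-1]$, and let $p\le K$ be the largest index with $G(S_p)>\eta_um$. Since $\eta_um\ge(N+1)d$, Lemma 2 gives
$$[p]\subseteq I,\qquad G(S_{p+1})\le\eta_um.$$
Call $i\in[p]\setminus U$ *heavy* if $G(S_{i+1})\le\frac34G(S_i)$, and *light* otherwise. Define
$$C=\sum_{i\text{ light}}c_i(S_i).$$

**Lemma 5 (A Successful Run Exists).** *The stage ends with a success at some $b\le(1+1/N)C+b_0$.*

*Proof.* Since $G(S_p)>(3/4)^um$, at most $u-1$ heavy arms precede $p$. Let $J$ list the heavy arms in order, padded with $\bot$ to length $u$. For a light arm $i$, let $l(i)\le u$ be one plus the number of heavy arms before it. Put $Z^\star=\{(i,l(i)):i\text{ light}\}$. By construction:

- $P_l(Z^\star)=S_{j_l}$ whenever $j_l\ne\bot$;
- $S_i\subseteq P_{l(i)}(Z^\star)$ for every light $i$;
- $S_{p+1}\subseteq P_u(Z^\star)+j_u$.

Because $c_i(S_i)\le c_i^\star$, Lemma 2 gives $F(Z^\star)+C\le2d$. Let $b$ be the smallest grid value that is at least $(1+1/N)C$. It exists because the grid reaches $4d$. It suffices to show that Guard$(U,J,b)$ succeeds. Let $Z$ be its final set, and put
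$$D=H(Z)-H(Z\cup Z^\star).$$
For each $l$,
$$\mathbb P\big(A_{P_l(Z)}\setminus A_{P_l(Z^\star)}\big)=G(P_l(Z))-G(P_l(Z\cup Z^\star))\le D.\tag{3}$$

*Charges of the pairs in $Z^\star$.* For light $i$, Lemma 1(c) gives $w_i\le2\kappa\,c_i(S_i)/(\eta_um)$. By Lemma 1(b) and (3),
$$\sum_{i\text{ light}}c_i(P_{l(i)}(Z))\le\sum_{i\text{ light}}\big[c_i(S_i)+w_iD\big]\le C\Big(1+\frac{2\kappa D}{\eta_um}\Big).\tag{4}$$

*Gains of the pairs in $Z^\star$.* Add each $z\in Z^\star$ separately to $Z$. By Lemma 1(a), applied for each $l$, the resulting decreases in $H$ sum to at least $D$. In the same way, the decreases $g_z$ in $F$ sum to at least $F(Z)-F(Z\cup Z^\star)\ge F(Z)-2d$.

Suppose that $F(Z)>5d$, and put $x=F(Z)-2d>3d$. If $x-g_z\ge d$, the logarithmic term of $\Phi$ falls by $-\ln(1-g_z/x)\ge g_z/x$. Otherwise it falls by $\ln(x/d)>1$. Since $\sum_zg_z\ge x$, these falls sum to at least 1. In all cases, therefore,
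$$\sum_{z\in Z^\star}\big[\Phi(Z)-\Phi(Z\cup\{z\})\big]\ge\frac{MD}m+\mathbf 1\{F(Z)>5d\}.\tag{5}$$

*Comparison.* Sum $\Delta\le3\zeta$ over the at most $K$ pairs of $Z^\star$. Using (4), (5) and $C/b\le N/(N+1)$,
$$\frac{MD}m+\mathbf 1\{F(Z)>5d\}\le\frac N{N+1}\Big(1+\frac{2\kappa D}{\eta_um}\Big)+\frac3{8N}<1+\frac{2\kappa D}{\eta_um}.$$
As $M\ge22\kappa/\eta_u$, this forces $F(Z)\le5d$ and $D\le\eta_um/20$. Finally, (3) with $l=u$ gives
$$G(P_u(Z)+j_u)\le G(S_{p+1})+D\le1.05\,\eta_um.$$
By Lemma 3(c), Guard succeeds. ∎

### B.2 Summing over stages

Let $m_k,u_k,C_k$ refer to stage $k$, and let $n$ be the number of stages. Lemma 3 gives
$$m_{k+1}\le1.15\,\eta_{u_k}m_k\le(7/8)^Nm_k.\tag{6}$$
Every stage has $m_k\ge d$, so $n\le1+8\lambda/N$.

**Lemma 6 (Repeated Charging).** $\ \mathbb E\sum_kC_k\le(1+24\chi/N)\sum_{i\in I}c_i^\star$.

*Proof.* Fix $i\in I$. It contributes at most $c_i^\star$ to each $C_k$, so we may assume $c_i^\star>0$. Put
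$$x_k=\eta_{u_k}m_k\,w_i/c_i^\star,$$
which decreases in $k$ by (6). If $i$ is light in stage $k$, Lemma 1(c) gives $x_k<2\kappa$. By Lemma 1(b) and (6), its contribution to $C_{k+1}$ is at most $c_i^\star\min\{1,1.15x_k\}$. Treating the first stage with $x_k<2\kappa$ separately, its total contribution is at most
$$c_i^\star\Big(1+\sum_k\psi(x_k)\Big),\qquad\psi(x)=\min\{1,1.15x\}\,\mathbf 1\{x<2\kappa\}.$$
Both $m_k$ and the decision to run stage $k$ are fixed before $u_k$ is drawn. Hence
$$\mathbb E\sum_k\psi(x_k)=\frac1N\,\mathbb E\sum_k\sum_{u=N}^{2N-1}\psi\big(\eta_um_kw_i/c_i^\star\big).$$

We bound the double sum on every sample path. Partition $(0,2\kappa]$ into the intervals $(2\kappa\eta_{r+1},2\kappa\eta_r]$ for $r\ge0$. Each stage places at most one argument of $\psi$ in a given interval. The stages that do so have $m_k$ in a range whose endpoints have ratio $(4/3)^N<(8/7)^{3N}$. By (6), there are at most three such stages. The double sum is thus at most
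$$3\sum_{r\ge0}\min\{1,\,2.3\kappa\eta_r\}\le3\Big(\frac{\ln(2.3\kappa)}{\ln(4/3)}+5\Big)\le24\chi.\qquad∎$$

### B.3 Completing the proof

Combining (1) with Lemmas 2–6,
$$\mathbb E\,\ell(\pi)\le\Gamma\Big(1+\frac1N\Big)^2\Big(1+\frac{24\chi}N\Big)\delta+\Big(1+\frac{8\lambda}N\Big)(\Gamma b_0+7d)+3\theta.$$
Here $\Gamma=\lambda+O(1)$, $\Gamma b_0=d+O(d/\lambda)$ and $\theta=O(d)$. Also, $(1+1/N)^2(1+24\chi/N)\le1+99\chi/N$. Therefore
$$\mathbb E\,\ell(\pi)\le\Big(1+\frac{99\chi}N\Big)\delta\lambda+\frac{64}Nd\lambda+O(d),$$
which gives the stated bound because $\delta\le d$.

There are $O(\lambda)$ stages, each with $O(\lambda L^{2N-1})$ calls to Guard. Each call makes $O(K\lambda)$ insertions and uses $O(L)$ estimates per search for an insertion. The size bounds follow. ∎

## C. Proof of Theorem 2

The claim is trivial if $\delta>1/4$ or $d_{\min}>1/4$, so assume otherwise.

A variable in $[0,2]$ with mean $x$ has variance at most $2x$. For $\gamma\in(0,1]$ and $y>0$, Bernstein's inequality shows that the average $\hat x$ of $s$ samples satisfies
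$$\mathbb P\big(|\hat x-x|>\gamma(x+y)\big)\le2\exp(-s\gamma^2y/6).$$
Apply this with $(\gamma,y)=(\xi,b_0)$ in step 2 of Algorithm 3, and with $(\gamma,y)=(1/(4N),d_{\min})$ in step 3. Conditionally on the past, each estimate misses its tolerance with probability at most $2/T^2$.

Consider an ideal process that replaces every such estimate by the true value. Theorem 1 applies to this process. Its exploration lasts at most
$$T_0=\sum_dO(KL^{2N}\lambda^3)\cdot O(K^2\lambda^3\ln T/d)+\tilde O(1/d_{\min})=\tilde O\big(K^{3/2}L^N\sqrt T\big)$$
rounds. If $T_0\ge T$, the theorem is trivial. Otherwise fewer than $T$ estimates are made, so the real and ideal processes coincide with probability at least $1-2/T$. Their expected total losses then differ by at most 2.

In the ideal process, the list $\hat\pi$ chosen in step 4 satisfies
$$\ell(\hat\pi)\le(1+1/N)\,\ell(\pi_d)+d_{\min}\qquad\text{for every guess }d.$$
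Take the smallest guess $d\ge\delta$, so that $d\le2\max\{\delta,d_{\min}\}$. Theorem 1 gives
$$\mathbb E\,\ell(\hat\pi)\le\Big(1+\frac1N\Big)\Big(1+\frac{326\chi}N\Big)\delta\ln\frac1\delta+O(\delta)+\tilde O(d_{\min}).$$
The leading factor is at most $1+700\chi/N$. Multiplying by $T$ and adding $T_0+2$ proves the loss bound. Each estimate uses at least one round, so the running time is polynomial in $L$ and $T$. The bound on list length follows from $\lambda\le\ln T$. ∎

## D. Proofs of the Lower Bounds

### D.1 Proof of Theorem 3

Dinur and Steurer (2014, Corollary 1.5) prove that, for every $\gamma>0$, approximating set cover within $(1-\gamma)\ln(\text{instance size})$ is NP-hard. The number $n$ of elements is at most the instance size, so achieving ratio $(1-\gamma)\ln n$ is also NP-hard.

We may take $\varepsilon$ rational. Put $\lambda=\ln(1/d)$ and $\rho=\varepsilon/4$. Given a set system whose smallest cover has size $k$ (we try every $k$), build the following plain instance.

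- With probability $1-\rho$ the query is *common*, and only a special arm 0 is right.
- With probability $\rho$ the query is a uniformly random element. There is one arm per set, and exactly the arms whose sets contain the element are right.
- Arm 0 has false-positive rate $1/2$. Every other arm has rate $d/k$.

A smallest cover followed by arm 0 loses at most $d$, so $\delta\le d$.

Suppose we can find a list with loss at most $\ell_0=(1-\varepsilon)d\lambda$. For small $d$ it must contain arm 0. Let $s$ sets precede arm 0, and let them leave a fraction $v$ of the elements uncovered. Common queries give
$$(1-\rho)\big(1-e^{-sd/k}\big)\le\ell_0.$$
On an uncovered element the list fails with probability at least $1/2$, so $\rho v/2\le\ell_0$. For $d$ small in terms of $\varepsilon$, these inequalities imply
$$s\le(1-\varepsilon/2)k\lambda,\qquad v\le d^{\,1-\varepsilon/4}.$$

Keep these $s$ sets and repeat on the uncovered elements with the same $k$. After at most $1+\ln n/((1-\varepsilon/4)\lambda)$ repetitions, every element is covered. The number of sets used is at most $(1-\varepsilon/4)k\ln n+k\lambda$. Since $\lambda$ is constant, this is at most $(1-\varepsilon/8)k\ln n$ for large $n$, and instances with bounded $n$ can be solved exactly. This proves NP-hardness.

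Now suppose a polynomial-time learner attains level $(1-\varepsilon)d\lambda$. Simulate it for polynomially many rounds, enough to make its expected average loss at most $(1-3\varepsilon/4)d\lambda$. Compute the loss of each played list exactly. By Markov's inequality, the best has loss at most $(1-\varepsilon/2)d\lambda$ with probability at least $\varepsilon/4$. Repeating the simulation and applying the first part with $\varepsilon/2$ gives NP ⊆ BPP, and hence NP = RP. ∎

### D.2 Proof of Theorem 4

Index the arms by $0,\dots,L-1$. Arm 0 has false-positive rate $1/2$, and the others have rate $d/k$. With probability $1/2$ the query is common, and only arm 0 is right. Otherwise it is rare, and arm 0 is wrong.

In the *null instance*, $X_1,\dots,X_{L-1}$ are independent fair bits on rare queries. For a $k$-set $S\subseteq[L-1]$, instance $\mathcal I_S$ conditions these bits on $\sum_{i\in S}X_i$ being odd. Some arm of $S$ is then right on every rare query, so $S$ followed by arm 0 loses at most $d$.

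*Every list is poor in the null instance.* A list without arm 0 loses at least $1/2$. A list with $s$ arms before arm 0 loses at least
$$\tfrac12\big(1-e^{-sd/k}\big)+\tfrac14\,2^{-s}.$$
Put $\ell_0=d\log_2(1/d)/(8k)$ and $s_0=\frac12\log_2(1/d)$. If $s\le s_0$, the second term is at least $\sqrt d/4\ge\ell_0$. If $s>s_0$, the first term is at least $s_0d/(4k)=\ell_0$. So every list loses at least $\ell_0$.

*The instances are hard to distinguish.* Run the learner on the null instance, and draw $S$ uniformly and independently. Say that a round *exposes* $S$ if its query is rare and every arm of $S$ is examined. On a rare query of $\mathcal I_S$, any collection of bits that omits a member of $S$ is uniform. Revealing the bits as they are examined, we can therefore couple the runs on the two instances so that they agree until the first exposure.

In a rare round of the null run, each examined arm other than 0 ends the cascade with probability at least $1/2$. The number $V$ of such arms is dominated by a geometric variable, so
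$$\mathbb E\Big[\binom Vk\,\Big|\,\text{rare}\Big]\le\sum_{s\ge k}\binom sk2^{-s}=2.$$
Each round thus exposes $S$ with probability at most $1/\binom{L-1}k\le1/(2T)$.

With probability at least $1/2$ there is no exposure before round $t$. Conditionally on this event, the null run has expected loss at least $\ell_0$ in round $t$. The expected loss in round $t$ on $\mathcal I_S$, averaged over $S$, is therefore at least $\ell_0/2-1/(2T)$. Summing over $t$ and choosing the worst $S$ completes the proof. ∎

### D.3 Proof of Theorem 5

Feldman et al. (2012, Theorem 1.1) prove the following for every $\varepsilon>0$. Given labelled examples in $\{0,1\}^n$ such that some monomial agrees with a $1-\varepsilon$ fraction of them, it is NP-hard to find a halfspace that agrees with a $1/2+\varepsilon$ fraction.

Let the query be a uniformly random example. Create an arm for each pair consisting of a test and a label, where a test is a literal or the constant *true*. The arm is accepted exactly when its test holds. In that case it is right exactly when its label matches that of the example.

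A monomial can be written as a list of these arms, so $\delta\le\varepsilon$. Conversely, a list of arms defines a decision list, which can be converted to a halfspace in polynomial time. A list with loss at most $1/2-\varepsilon$ therefore solves the NP-hard problem.

It remains to define $X_i$ when the test of arm $i$ fails, a choice that does not affect the loss. Declaring the arm wrong gives $\epsilon_{1,i}\equiv0$, so the first condition of Assumption 1 holds. Declaring it right gives $\epsilon_{0,i}\equiv1$, so the second condition holds with $\kappa=1$. Hence neither condition suffices alone. ∎
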